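# A Short Proof of the Confidence Bound for AIM

Claude

*Autonomous unpublished manuscript*

## Abstract

AIM, the differentially private synthetic data mechanism of McKenna, Mullins, Sheldon and Miklau, comes with computable error bounds even for marginals it never measures. We prove this guarantee from the definition of the mechanism, using one counting step and one scalar Gaussian. The proof needs no moment generating function, folded normal distribution or Mills ratio, and it gives a higher confidence level. The published statement omits a workload weight that its own proof produces. We restore the weight, recover the published statement whenever all weights are at most one, and show that it can fail for any larger maximum weight. We also give short, self-contained proofs of the privacy guarantee and of the bound for measured marginals.

## 1 Introduction

Private synthetic data cannot answer every query accurately, so its users need to know which answers to trust. AIM [7] tells them. It repeatedly selects a poorly approximated marginal, measures it with Gaussian noise and refits a model. From these outputs alone, it then computes confidence bounds on its own error.

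The central result of that analysis is the bound for marginals that were never measured [7, Theorem 4], which we take as the main theorem. Its difficulty lies in showing that noise is unlikely to make a large error look small. For a fixed vector $e$ and Gaussian noise $z$, one needs a lower tail bound on $\|e+z\|_1$. The original proof gets it by studying the distribution of this norm, a sum of folded normal variables.

That distribution is not needed. If $u$ is the vector of signs of $e$, then

$$\|e+z\|_1\ \ge\ \langle u,e+z\rangle\ =\ \|e\|_1+\langle u,z\rangle ,$$

and the last term is a single centered Gaussian. The vector $u$ depends on the sensitive data, but only its length enters the final bound, so the analyst never has to know it.

Our results are organized as follows.

1. In Section 3, we list the ingredients of the existing proof and identify those we remove.
2. In Section 4, we describe AIM and prove its privacy without quoting a composition theorem.
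3. In Section 5, we prove the main theorem (Theorem 3 here). This is our principal contribution, and it uses only the description of AIM.
4. In Section 6, we show that our one correction to the main theorem is necessary.

## 2 Background

### 2.1 Data, Marginals, and Workloads

**Data and marginals.** A dataset $D$ is a multiset of records with $d$ attributes, each ranging over a finite set. For $r\subseteq[d]$, the marginal $M_r(D)\in\mathbb R^{n_r}$ lists how many records take each of the $n_r$ joint values of the attributes in $r$. A *model* $p$ assigns a nonnegative mass to every possible record, and $M_r(p)$ sums these masses in the same way.

**Workloads.** A workload $W$ is a list of attribute sets $s$ with coefficients $c_s\ge0$. We write $W_+$ for the family of all subsets of its members. The weight of $r$ is $w_r=\sum_{s\in W}c_s|r\cap s|$.

### 2.2 Differential Privacy

Neighboring datasets differ by the addition or removal of one record. Each of their marginals therefore differs by one in exactly one cell.

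**Definition 1 (zCDP [2]).** A mechanism is $\rho$-zCDP if its output densities $P,P'$ on any two neighboring datasets satisfy $\int P^a(P')^{1-a}\le e^{a(a-1)\rho}$ for all $a>1$.

### 2.3 Gaussian Noise

We write $\Phi$ for the standard normal distribution function. If $z\sim\mathcal N(0,\sigma^2\mathbb I)$ and $u\in\{\pm1\}^n$ is fixed, then $\langle u,z\rangle\sim\mathcal N(0,\sigma^2n)$. This is the only fact about Gaussians used in the main proof. Elsewhere we also use the standard estimate $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

## 3 Prior Work on the Analysis of AIM

**The original proof.** McKenna et al. [7] compare each candidate with the selected marginal, and then compare the selected marginal's true error with its observed error. We keep this plan. For the first comparison they quote the utility theorem of the exponential mechanism [8]. For the second they prove a separate tail bound [7, Theorem 6] in four steps:

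1. Quote the moment generating function of the folded normal distribution.
2. Prove that $\Phi/\Phi'$ is increasing, using the mean of a truncated normal.
3. Deduce an inequality between the two terms in that generating function [7, Lemma 1].
4. Multiply over coordinates and optimize a Chernoff bound.

The display in Section 1 replaces all four steps.

**Other routes.** The same tail bound follows from Jensen's inequality and Gaussian concentration for Lipschitz functions [1, Chapter 5], but this moves the work into a deeper theorem. Zhou et al. [11] restate AIM's bound, and Chen, Gong and Wang [4] adapt its plan to a neural generator. We know of no earlier simplification. Our detailed comparison is with [7], the only proof we have examined in full.

**Borrowed ideas.** Bounding a convex function below by a supporting linear function is a classical device, and our contribution is to notice that it suffices here. Our selection step is the usual argument for the exponential mechanism [8], written out in full. A union bound over sign patterns is the standard way to control $L_1$ deviations of empirical distributions [10].

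**Privacy.** The privacy proof in [7] quotes analyses of the Gaussian mechanism [2], the exponential mechanism [3] and fully adaptive composition [5]. Ours merges the first two through the variance argument behind Hoeffding's lemma (compare [9]), and then follows the argument of Feldman and Zrnic [5]. We claim no new idea there. Ganev et al. [6] give sharper accounting for a variant of AIM.

## 4 AIM and Its Privacy

The parameters are a budget $\rho>0$, a split $\alpha\in(0,1)$ and a number $T\ge d$. The defaults are $\alpha=0.9$ and $T=16d$.

**Initialization.** Each one-way marginal in $W_+$ is measured with Gaussian noise of variance $T/(2\alpha\rho)$, at a cost of $\alpha\rho/T$. A model is fitted to the results.

**Rounds.** While budget remains, AIM runs a round $t$ of cost $\rho_t$, with

$$\sigma_t^2=\frac1{2\alpha\rho_t},\qquad \epsilon_t^2=8(1-\alpha)\rho_t .$$

The first round costs $\rho/T$. The *history*, meaning all earlier selections and measurements, determines the current model $\hat p_{t-1}$. Through a limit on model size, it also determines a candidate set $C_t\subseteq W_+$. Put $\Delta_t=\max_{r\in C_t}w_r$, assumed positive, and $\beta_t=2\Delta_t/\epsilon_t$.

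- **Select** $r_t\in C_t$, choosing $r$ with probability $\pi_r\propto\exp(q_r/\beta_t)$, where
$$q_r=w_r\Big(\|M_r(D)-M_r(\hat p_{t-1})\|_1-\sqrt{2/\pi}\,\sigma_tn_r\Big).$$
- **Measure** $y_t=M_{r_t}(D)+z$, with fresh noise $z\sim\mathcal N(0,\sigma_t^2\mathbb I)$.
- **Update** the model and choose $\rho_{t+1}\in\{\rho_t,4\rho_t\}$, using only the outputs so far.
- **Guard** the budget: if at most $2\rho_{t+1}$ remains, reset $\rho_{t+1}$ to the remainder.

The synthetic data $\hat D$ is generated from the last model. Our proofs do not depend on how models are fitted or sampled.

**Privacy Analysis.** The published pseudocode does not guard the first round, which matters when $T<\alpha d+1$. For example, with $d=T=1$ and $\alpha=0.9$ it takes two measurements costing $0.9\rho$ each. The statement below is [7, Theorem 1] with this boundary case repaired. The default parameters are unaffected.

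**Theorem 1.** *AIM is $\rho$-zCDP if $T\ge\alpha d+1$. If the guard is also applied before the first round, it is $\rho$-zCDP for all $T\ge d$.*

*Proof.* Initialization costs at most $\alpha d\rho/T<\rho$. Under either hypothesis no round costs more than what remains, so the total cost is at most $\rho$. Every round but the last costs at least $\rho/T$, so the number of rounds is bounded.

Split the run into steps: measurements, of cost $b=1/(2\sigma^2)$, and selections, of cost $b=\epsilon^2/8$. Fix neighboring datasets and the history before a step, which determines $b$. Let $f,f'$ be the two densities of that step's output, and put

$$K(\theta)=\log\int f^\theta(f')^{1-\theta}.$$

Then $K(0)=K(1)=0$. Moreover, $K''(\theta)$ is the variance of $\log(f/f')$ under the density proportional to $f^\theta(f')^{1-\theta}$.

For a measurement, this density is Gaussian with covariance $\sigma^2\mathbb I$, and $\log(f/f')$ is affine with gradient of length $\sigma^{-2}$. Hence $K''=\sigma^{-2}=2b$. For a selection, each $q_r/\beta_t$ differs by at most $\epsilon/2$ between the datasets, so $\log(f/f')$ lies in an interval of length $\epsilon$. Hence $K''\le\epsilon^2/4=2b$.

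In both cases $K(\theta)-b\theta(\theta-1)$ is concave and vanishes at $0$ and $1$, so it is nonpositive at any $a>1$. That is,

$$\int f^a(f')^{1-a}e^{-a(a-1)b}\le1 .$$

Multiply these integrands along the run, padding short runs with constant steps of cost zero, and integrate from the last step back to the first. The result is at most $1$. Since $\sum b\le\rho$, the densities of the full history satisfy Definition 1. By Jensen's inequality, so do those of its post-processing $\hat D$. ∎

## 5 Uncertainty Quantification

Both confidence bounds come from the identity

$$\|x\|_1=\max_{u\in\{\pm1\}^n}\langle u,x\rangle .$$

The first bounds a norm from above and uses every $u$. The second bounds a norm from below and needs only one.

### The Easy Case: Supported Marginal Queries

A marginal $r$ is *supported* if it is contained in some measured $r_i$. Summing cells of $y_i$ then estimates $M_r(D)$ with independent Gaussian errors of variance $v_i=\sigma_i^2n_{r_i}/n_r$.

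**Theorem 2 (cf. [7, Theorem 3]).** *Let $\bar y_r\sim\mathcal N(M_r(D),\bar\sigma_r^2\mathbb I)$ and $\lambda\ge0$. With probability at least $1-e^{-\lambda^2}$,*

$$\|M_r(D)-\bar y_r\|_1\le\sqrt{2\log2}\,\bar\sigma_rn_r+\lambda\bar\sigma_r\sqrt{2n_r}.$$

*Proof.* The right side equals $\bar\sigma_r\sqrt{2n_r}\,(\sqrt{n_r\log2}+\lambda)$. For each of the $2^{n_r}$ sign vectors $u$, the Gaussian $\langle u,M_r(D)-\bar y_r\rangle$ exceeds this with probability at most

$$\exp\big(-(\sqrt{n_r\log2}+\lambda)^2\big)\le2^{-n_r}e^{-\lambda^2}.$$

Sum over $u$. ∎

The hypothesis holds for the first measurement that supports $r$, conditionally on everything before its noise is drawn. If the queries and noise scales are fixed in advance, it also holds for the inverse-variance weighted average of all supporting measurements, with $\bar\sigma_r^{-2}=\sum_i v_i^{-1}$.

### The Hard Case: Unsupported Marginal Queries

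As in [7], define the observable quantity

$$B_r=w_{r_t}\|M_{r_t}(\hat p_{t-1})-y_t\|_1+\sqrt{2/\pi}\,\sigma_t\,(w_rn_r-w_{r_t}n_{r_t})+\beta_t\log|C_t| .$$

**Theorem 3 (Main Theorem).** *Condition on any history leading to round $t$, and let $\lambda_1,\lambda_2\ge0$. With probability at least*

$$\Phi(\lambda_1)\,(1-e^{-\lambda_2})\ \ge\ 1-e^{-\lambda_1^2/2}-e^{-\lambda_2},$$

*all $r\in C_t$ simultaneously satisfy*

$$w_r\|M_r(D)-M_r(\hat p_{t-1})\|_1\le B_r+\lambda_1w_{r_t}\sigma_t\sqrt{n_{r_t}}+\lambda_2\beta_t. \tag{1}$$

*Proof.* Write $s=r_t$ and $e_r=M_r(D)-M_r(\hat p_{t-1})$. By the definition of the scores,

$$w_r\|e_r\|_1=w_s\|e_s\|_1+\sqrt{2/\pi}\,\sigma_t\,(w_rn_r-w_sn_s)+(q_r-q_s). \tag{2}$$

The candidates whose selection probability is below $e^{-\lambda_2}/|C_t|$ have total probability at most $e^{-\lambda_2}$. If $s$ is not among them, then for every $r\in C_t$,

$$q_r-q_s=\beta_t\log(\pi_r/\pi_s)\le\beta_t(\log|C_t|+\lambda_2). \tag{3}$$

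Now condition on $s$, and fix $u\in\{\pm1\}^{n_s}$ with $\langle u,e_s\rangle=\|e_s\|_1$. The noise $z$ is fresh, so $\langle u,z\rangle\sim\mathcal N(0,\sigma_t^2n_s)$. Thus, with probability at least $\Phi(\lambda_1)$,

$$\|e_s\|_1=\langle u,e_s+z\rangle-\langle u,z\rangle\le\|e_s+z\|_1+\lambda_1\sigma_t\sqrt{n_s}. \tag{4}$$

This holds for every value of $s$, so (3) and (4) hold together with probability at least $\Phi(\lambda_1)(1-e^{-\lambda_2})$. Since $e_s+z=y_t-M_s(\hat p_{t-1})$, substituting them into (2) gives (1). ∎

The triangle inequality carries the bound over to the synthetic data.

**Corollary 1.** *On the event of Theorem 3, every dataset $\hat D$ and every $r\in C_t$ with $w_r>0$ satisfy*

$$\|M_r(D)-M_r(\hat D)\|_1\le\|M_r(\hat D)-M_r(\hat p_{t-1})\|_1+w_r^{-1}\big(B_r+\lambda_1w_{r_t}\sigma_t\sqrt{n_{r_t}}+\lambda_2\beta_t\big).$$

### Putting it Together

Theorem 3 holds for every history, so it applies to any round that can be identified before it starts. This includes the final round, which is recognized by its cost using up the remaining budget. For 95% confidence, [7] takes $\lambda_1=2.7$ and $\lambda_2=3.7$. With the same $\lambda_2$, Theorem 3 needs only $\lambda_1=1.96$.

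## 6 Comparison with the Published Statement

The inequality printed in [7, Theorem 4], with confidence $1-e^{-\lambda_1^2/2}-e^{-\lambda_2}$, is

$$\|M_r(D)-M_r(\hat p_{t-1})\|_1\le w_r^{-1}\big(B_r+\lambda_1\sigma_t\sqrt{n_{r_t}}+\lambda_2\beta_t\big). \tag{5}$$

It lacks the factor $w_{r_t}$ on the $\lambda_1$ term. This appears to be a slip in the final algebra, since combining the two estimates in the original proof gives exactly (1).

If $\Delta_t\le1$, then (1) implies (5), and we recover the published statement verbatim. This can always be arranged, because rescaling the workload coefficients does not change the behavior of AIM.

For arbitrary weights, Theorem 3 with $\lambda_1/\Delta_t$ in place of $\lambda_1$ gives (5) with confidence $\Phi(\lambda_1/\Delta_t)(1-e^{-\lambda_2})$. The next result, proved in Appendix A, shows that the factor $\Phi(\lambda_1/\Delta_t)$ cannot be improved.

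**Proposition 1.** *Take two attributes with $m$ values each, where $m$ is even. Let the workload be the single marginal $r=\{1,2\}$ with coefficient $c>0$. Use the default $\alpha$ and $T$, and suppose $r$ is a candidate in the first round, so that $\Delta_t=2c$. For every $\eta>0$, there is a dataset on which (5) fails in that round with probability at least*

$$\Phi\Big(-\frac{\lambda_1}{2c}-\frac{3(\log4+\lambda_2)}{m}\Big)-\eta .$$

For example, take $m=100$, which is well within the default model size limit, with $\lambda_1=2.7$ and $\lambda_2=3.7$. The published failure probability is below $0.051$. The true one can exceed $0.066$ when $c=1$, and $0.43$ when $c=100$.

More generally, fix any $\Delta_t=2c>1$ and set $\lambda_2=\lambda_1^2/2$. For large $\lambda_1$ we have $\Phi(-\lambda_1/\Delta_t)>2e^{-\lambda_1^2/2}$. So the published statement fails once $m$ and the size limit are large enough, and the threshold $\Delta_t\le1$ is exact.

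## 7 Discussion and Limitations

AIM's guarantee for unmeasured marginals rests on two facts. An unlikely candidate is rarely selected, and noise can shrink a norm by no more than one fixed linear function of that noise. Two uses of the bounds in [7] are not justified by these arguments or by the original ones.

***Adaptive averages.*** The derivation of [7, Theorem 2] treats the measured queries and noise scales as fixed. In AIM they depend on earlier noise, so it does not establish that the weighted average is Gaussian. We make no claim about that average under adaptive selection. Theorem 3 does not use it.

***Choosing a round in hindsight.*** The last round in which a given marginal is a candidate may depend on the selection made in that round, so Theorem 3 does not apply to it directly. A union bound covers any such choice, at the price of multiplying the failure probability by the maximum number of rounds, which is at most $T+1$.

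## A Proof of Proposition 1

Color the $m\times m$ domain as a checkerboard. For $j\in\{0,\dots,L\}$, let $D_j$ have $j$ records in each black cell and $L-j$ in each white cell. Run AIM on $D_J$ with $J$ uniform. All limits below are as $L\to\infty$ with the other parameters fixed, and $e_r$ is as in the proof of Theorem 3.

**Every cell has a large error.** All the $D_j$ have the same size and the same one-way marginals, so the initial model is independent of $J$. Given this model, at most $2\sqrt L+1$ values of $J$ put a particular cell's count within $\sqrt L$ of its modeled value. Hence, with probability $1-o(1)$, every entry of $e_r$ exceeds $\sqrt L$ in absolute value.

**The full marginal is selected.** Any other candidate $r'$ is a proper subset of $r$, so $w_{r'}\le c$ and $\|e_{r'}\|_1\le\|e_r\|_1$. Since $w_r=2c$, on the event above we have

$$q_r-q_{r'}\ge c\|e_r\|_1-2c\sigma_tm^2\ge cm^2(\sqrt L-2\sigma_t)\to\infty .$$

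Thus $r_t=r$ with probability $1-o(1)$.

**The linear bound is an equality.** Draw the noise $z\in\mathbb R^{m^2}$ for measuring $r$ in advance, independently of everything else. Let $u$ be the sign vector of $e_r$, so that $G=\langle u,z\rangle/(\sigma_tm)$ is standard normal. With probability $1-o(1)$ we also have $\|z\|_\infty\le\sqrt L$. Adding $z$ then changes no sign, and

$$\|e_r+z\|_1=\|e_r\|_1+\sigma_tmG .$$

Finally, $|C_t|\le4$, and $\alpha=0.9$ gives $\beta_t/w_r=2/\epsilon_t=3\sigma_t$. On the events above, (5) therefore implies

$$G\ge-\frac{\lambda_1}{2c}-\frac{3(\log4+\lambda_2)}m .$$

So for large $L$, the failure probability averaged over $J$ is at least the claimed value. The same then holds for at least one $D_j$. ∎
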